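# The Price of Explainability in Randomized Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

The voting rules that are easiest to explain ask voters to hand out points, add the points up, and perhaps hold a runoff. The randomized rules known to minimize distortion instead rely on a zero-sum game or a linear program. We measure the complexity of a rule by the number $t$ of successive tallies it uses, and determine how efficiency depends on $t$.

With $m$ alternatives and unit-sum utilities, a two-tally rule that fits in three sentences achieves the optimal distortion $O(\sqrt m)$. No one-tally rule does, whatever its randomization step. With unit-range utilities, the optimal distortion is $\Theta(m^{(t+1)/(2t+1)})$ for every fixed $t$. Our main result returns to unit-sum utilities and compares a rule with the best lottery on each individual profile. The smallest loss that $t$ tallies can guarantee is a factor of $m^{\Theta(1/t)}$.

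## 1 Introduction

A voting rule is attractive as a decision-making tool largely because its users can follow it. Randomization greatly improves its efficiency, as measured by *distortion* [2], but threatens this advantage. The optimal distortion $\Theta(\sqrt m)$ [3, 4] has been attained through stable lotteries, which come from the minimax theorem [4, 9]. The best lottery for a given profile is found by linear programming [3, 6].

Ebadian, Filos-Ratsikas, Latifian and Shah [1] therefore asked how efficient a randomized rule can be while remaining explainable. They analyzed randomized positional scoring rules and random committee member rules. Neither family reaches the optimum: the first has distortion $\Omega(\sqrt{m\log m})$ [5], and the second $\Omega(m^{2/3})$ [1]. They left open how to quantify explainability. Without a measure, one cannot tell whether these gaps are due to explainability or to the choice of families.

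We take our measure from the form of their explanations: users give points, the points are tallied, and a lottery is drawn from the totals. Plurality with runoff needs a second tally, which depends on the first. Each further tally adds a stage that a user must follow. This leads to our question:

> *How efficient can a voting rule be if it draws its lottery after only $t$ tallies?*

The following rule, which we call *lottery runoff*, uses two.

> *"Each user gives 1 point to her first choice, 1/4 to her second, 1/9 to her third, and so on. We draw $\lceil\sqrt m\rceil$ finalists, with repeats allowed and with chances proportional to total points. With equal chances, the winner is a random option, a random finalist, or the finalist that a random user likes best."*

**Table 1:** The best guarantees of $t$-tally rules, for fixed $t$. The last column and the one-tally upper bounds are from earlier work [3, 4, 8].

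| | One tally | Two tallies | $t\ge2$ tallies | Any rule |
|---|---|---|---|---|
| Distortion, unit-sum | $\Theta(\sqrt{m\log m})$ | $\Theta(\sqrt m)$ | $\Theta(\sqrt m)$ | $\Theta(\sqrt m)$ |
| Distortion, unit-range | $\Theta(m^{2/3})$ | $\Theta(m^{3/5})$ | $\Theta(m^{\frac{t+1}{2t+1}})$ | $\Theta(\sqrt m)$ |
| Ratio to instance optimum, unit-sum | $m^{\Theta(1)}$ | $m^{\Theta(1)}$ | $m^{\Theta(1/t)}$ | $1$ |

### 1.1 Our Results

**Worst-case efficiency.** Lottery runoff has distortion at most $6\sqrt m$ (Theorem 1). So in the setting of [1], explainability costs only a constant factor in the worst case. The second tally is necessary (Theorem 2). Under unit-range utilities every additional tally helps, and we find the exact exponent (Theorem 3).

**Efficiency on every profile.** The experiments of [1] compare explainable rules with the instance-optimal rule. We call the worst ratio between their distortions on the same profile the *price* of a rule. The best price of a $t$-tally rule is $m^{\Theta(1/t)}$ (Theorem 4). Hence $O(1/\epsilon)$ tallies come within a factor $O(m^\epsilon)$ of the linear program on every profile. A polylogarithmic factor takes $\Theta(\log m/\log\log m)$ tallies.

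### 1.2 Additional Related Work

**Restricted rules.** The best strategyproof ordinal rules have distortion $\Theta(\sqrt{m\log m})$ for unit-sum utilities [3, 5] and $\Theta(m^{2/3})$ for unit-range utilities [7, 8]. Our one-tally lower bounds match these without assuming strategyproofness. Other work limits communication [15] or, in the metric setting, randomness [13] and rounds of communication [14]. Tallies resemble the message passing used in learned voting rules [16]. The term "price of explainability" comes from clustering [17].

**Techniques.** Using the uniform lottery to handle low optimal welfare is due to Boutilier et al. [3]. Our Lemma 1 is a rank-weighted, fractional form of the stable committee argument in [4]. Our repeated runoff is a multiplicative update in the style of Cover's algorithm [11] and proportional response [12]. The round-by-round indistinguishability argument is in the spirit of Kuhn, Moscibroda and Wattenhofer [10], with a different construction.

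## 2 The Setting

**Utilitarian voting.** There are $n$ agents and a set $A$ of $m\ge2$ alternatives. Agent $i$ reports a ranking $\sigma_i$ consistent with her utilities $u_i:A\to\mathbb R_{\ge0}$. Unless stated otherwise, utilities are *unit-sum*: $\sum_a u_i(a)=1$. As in [4], they are *unit-range* if $\max_a u_i(a)=1$.

We write $\mathbb E_i$ and $\Pr_i$ for averages over agents. Let $T_i(a)$ consist of $a$ and everything $i$ ranks above it. The notation $a\succ_i X$ means that $i$ strictly prefers $a$ to every member of $X$. For $x\in\mathbb R_{\ge0}^A$, put
$$x(S)=\sum_{a\in S}x(a),\qquad \mathsf{sw}(a)=\mathbb E_i\,u_i(a),\qquad \mathsf{sw}(x)=\sum_a x(a)\,\mathsf{sw}(a).$$

**Distortion and price.** For a lottery $p$ and a profile $\vec\sigma$, let $\mathsf{dist}(p,\vec\sigma)$ be the supremum of $\max_a\mathsf{sw}(a)/\mathsf{sw}(p)$ over consistent utilities. Let $\mathsf{opt}(\vec\sigma)=\min_p\mathsf{dist}(p,\vec\sigma)\in[1,m]$. For a rule $f$, define
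$$\mathsf{dist}(f)=\sup_{\vec\sigma}\mathsf{dist}(f(\vec\sigma),\vec\sigma),\qquad \mathsf{price}(f)=\sup_{\vec\sigma}\frac{\mathsf{dist}(f(\vec\sigma),\vec\sigma)}{\mathsf{opt}(\vec\sigma)}.$$

**Definition 1 ($t$-Tally Rule).** A public table holds a record $\rho(a)$ for each alternative, initially empty. Each of $t$ rounds has two steps.

1. *Marking.* The rule marks a subset of the alternatives. Each record notes whether its alternative was marked.
2. *Tallying.* The rule announces a function $\phi$ whose values are real vectors. Agent $i$ gives each $a$ the points $\phi\big(\mathsf{rank}_i(a);\rho(\sigma_i(1)),\dots,\rho(\sigma_i(m))\big)$. Their average over the agents is appended to $\rho(a)$.

The rule then outputs a lottery. The marks, the functions $\phi$ and the lottery are arbitrary deterministic functions of $n$, $m$ and the current table.

Points thus depend on ranks and published results, but not on names. Marks and the final lottery may use names, for example to break ties. Positional scoring rules followed by any randomization step use one tally; this includes all twelve rules tested in [1]. Plurality with runoff uses two.

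The definition is deliberately generous, which strengthens the lower bounds. After $\lceil\log_2m\rceil$ rounds, marks could even spell out all names. Our own rules use no marks. Their points are single numbers, except that the rule of Theorem 4 keeps $O(\log m)$ counts side by side.

We describe hard profiles by random rankings with rational probabilities. Finitely many agents realize such a distribution exactly.

## 3 Distortion of Rules with One or Two Tallies

Let $k=\lceil\sqrt m\rceil$, and let $p_0$ be the uniform lottery. The two tallies of lottery runoff compute
$$p_1(a)=\frac{\mathbb E_i[\mathsf{rank}_i(a)^{-2}]}{\sum_{r=1}^m r^{-2}},\qquad p_2(a)=\mathbb E_i\Big[\big(1-F_i(a)+p_1(a)\big)^k-\big(1-F_i(a)\big)^k\Big],$$
where $F_i(a)=p_1(T_i(a))$. The expression in brackets is the probability that $a$ is $i$'s favorite among $k$ independent draws from $p_1$. The output is $p=(p_0+p_1+p_2)/3$. To sample from it, it is enough to ask $k+1$ random agents for one alternative each.

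**Theorem 1.** *Lottery runoff has distortion at most $6\sqrt m$.*

*Proof.* Let $a^*$ be an optimal alternative. Put $G=\{i:F_i(a^*)\le1/k\}$ and $h=\mathbb E_i[u_i(a^*)\mathbf 1\{i\in G\}]$. An agent outside $G$ has $u_i(p_1)\ge u_i(a^*)/k$. Hence
$$\mathsf{sw}(a^*)\le h+k\,\mathsf{sw}(p_1)\le h+2\sqrt m\,\mathsf{sw}(p_1).$$
Since $u_i(a^*)\le1/\mathsf{rank}_i(a^*)$, Cauchy–Schwarz gives $h^2\le\frac{\pi^2}{6}\,p_1(a^*)\Pr_i[G]$. Using $(y+z)^k-y^k\ge kzy^{k-1}$ and $(1-1/k)^{k-1}\ge1/e$, we obtain
$$p_2(a^*)\ge\frac ke\,p_1(a^*)\Pr_i[G]\ge\frac{kh^2}{5}.$$
If $h\le2/\sqrt m$, then $h\le2\sqrt m\,\mathsf{sw}(p_0)$, because $\mathsf{sw}(p_0)=1/m$. Otherwise $p_2(a^*)\ge1/(2\sqrt m)$, so $h\le\mathsf{sw}(a^*)\le2\sqrt m\,\mathsf{sw}(p_2)$. In both cases, $\mathsf{sw}(a^*)\le2\sqrt m\,\mathsf{sw}(p_0+p_1+p_2)=6\sqrt m\,\mathsf{sw}(p)$. ∎

**Theorem 2.** *Every one-tally rule has distortion $\Omega(\sqrt{m\log m})$.*

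*Proof.* Let $m$ be large. The first marking does not depend on the ballots, so fix a set $U$ of $\lceil m/2\rceil$ alternatives with the same mark. Split it into $B$, of size $\ell=\lceil\sqrt{m\ln m}\rceil$, and $Y$, of size at least $m/4$. Let $R=\lfloor\sqrt m\rfloor$ and $\eta=1/(\ell+R-2)$. For $b\in B$, fill the top $R$ positions of a profile $\vec\sigma^b$ as follows.

- For each $r\in\{2,\dots,R\}$, a fraction $\eta$ of the agents put $b$ in position $r$ and random distinct members of $Y$ in the other positions.
- The remaining fraction $(\ell-1)\eta$ put a random member of $Y$ first, followed by random distinct members of $B\setminus\{b\}$.

Everyone continues with the rest of $U$ in random order, and then $A\setminus U$ in a fixed order.

Every member of $B$ occupies each of the positions $2,\dots,R$ with probability $\eta$. So the distribution of each alternative's rank does not depend on $b$. All agents also see the same sequence of records. The rule therefore returns the same lottery $p$ for every $b$. Choose $b$ with $p(b)\le1/\ell$.

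An agent of the first kind with $b$ in position $r$ gets utility $1/r$ for each of her top $r$ alternatives. The others value only their first choice. Then $\mathsf{sw}(b)=\eta\sum_{r=2}^R1/r=\Omega(\log m/\ell)$. By symmetry each member of $Y$ has welfare at most $4/m$, and all remaining alternatives have welfare zero. The distortion is at least
$$\frac{\mathsf{sw}(b)}{\mathsf{sw}(b)/\ell+4/m}=\Omega(\sqrt{m\log m}).\qquad∎$$

## 4 Distortion of Rules with Many Tallies

### 4.1 High-Level Analysis and Key Lemmas

Let $w_i(a)=1/\mathsf{rank}_i(a)$ for unit-sum utilities, and $w_i(a)=1$ for unit-range utilities. In both cases $u_i\le w_i$, the weight $w_i$ is nonincreasing down the ranking, and $\sum_a\mathsf{sw}(a)\ge1$.

**Grievances.** We view $x\in\mathbb R^A_{\ge0}$ as a fractional committee. The *grievance* of $a$ is
$$g_x(a)=\mathbb E_i\big[w_i(a)\,\mathbf 1\{x(T_i(a))<1\}\big].$$
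Increasing $x$ cannot increase a grievance. For a set $X$, we write $g_X$ for $g_{\mathbf 1_X}$; the condition then reads $a\succ_iX$.

**Lemma 1.** *If $g_x(a)\le\Gamma$ for all $a$, the lottery proportional to $x+\Gamma\mathbf 1_A$ has distortion at most $x(A)+m\Gamma$ on the given profile.*

*Proof.* If $x(T_i(a))\ge1$, then $u_i(a)\le\sum_bx(b)u_i(b)$. Otherwise use $u_i(a)\le w_i(a)$. Averaging gives $\mathsf{sw}(a)\le\mathsf{sw}(x)+\Gamma\le\mathsf{sw}(x+\Gamma\mathbf 1_A)$. Now normalize. ∎

**Budget tallies.** The remaining rules repeat a single instruction. Each alternative has a published quota $x(a)$. Each agent takes one unit of money and goes down her ranking, paying every alternative its quota until the money runs out:
$$\mathsf{pay}_i(a)=\min\big\{x(a),\ \max\{0,\,1-x(T_i(a)\setminus\{a\})\}\big\}.$$
The tally reports the *receipts* $c_x(a)=\mathbb E_i[w_i(a)\,\mathsf{pay}_i(a)]$. Agent $i$ has money left after $a$ exactly when $x(T_i(a))<1$, and in that case she has paid $a$ in full. Therefore
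$$c_x(a)\ge x(a)\,g_x(a).\tag{1}$$

**Repeated runoffs.** The procedure $\mathsf{Runoff}(X,\theta,R,\lambda)$ uses $R$ budget tallies. Members of $X$ always have quota 1, and the receipts of the others set their next quotas. Formally, $x_0,\dots,x_R$ vanish on $X$, and for $a\notin X$,
$$x_0(a)=\lambda/m,\qquad x_{\ell+1}(a)=c_{x_\ell+\mathbf 1_X}(a)/\theta.$$
The procedure returns $\bar x=x_0+\dots+x_R$.

**Lemma 2.** *For every $a$, we have $g_{\bar x+\mathbf 1_X}(a)\le\theta\,(m/\lambda)^{1/R}$.*

*Proof.* Suppose this grievance is $g>0$. Then $a\notin X$ and $\bar x(a)<1$. The grievance of $a$ is at least $g$ under every $x_\ell+\mathbf 1_X$. By (1), $1>x_R(a)\ge(\lambda/m)(g/\theta)^R$. ∎

### 4.2 The Tradeoffs

**Theorem 3.** *Under unit-range utilities, for every $t\ge1$, some $t$-tally rule has distortion at most $(t+2)\,m^{\frac{t+1}{2t+1}}$. Every $t$-tally rule has distortion $\Omega\big(m^{\frac{t+1}{2t+1}}/t\big)$.*

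*Proof of the upper bound.* Let $\lambda=m^{(t+1)/(2t+1)}$ and run $\mathsf{Runoff}(\emptyset,1/\lambda,t,\lambda)$. Receipts sum to at most 1, so $\bar x(A)\le(t+1)\lambda$. Lemma 2 bounds all grievances by $\Gamma=(m/\lambda)^{1/t}/\lambda$, and $m\Gamma=\lambda$. Apply Lemma 1. ∎

We now return to unit-sum utilities for our main result.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following hold.*

1. *For every integer $d\ge1$, some rule with at most $4d$ tallies has price at most $400\,d\,m^{2/d}\ln m$.*
2. *For every $t\ge1$, every $t$-tally rule has price at least $c_0\,m^{1/(2t+2)}/(t^2\ln m)$.*

For large $m$ and $t\le\ln m/(32\ln\ln m)$, the optimal price therefore lies between $m^{1/(8t)}$ and $m^{15/t}$. (For $t\le3$, use the uniform lottery.) Taking $d=\lceil\ln m/\ln\ln m\rceil$ gives price $O(\log^4m)$. By part 2, any polylogarithmic price needs $\Omega(\log m/\log\log m)$ tallies.

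For part 1, we show that a profile with small $\mathsf{opt}$ has a small committee with small grievances. The rule does not know this committee. However, alternatives that agents rank above it attract little money, and those ranked below it receive only leftovers. This lets the rule collect a short list of well-funded alternatives. Appendix A gives the proof.

The lower bounds in Theorems 3 and 4 use one construction, given in Appendix B. It hides a good alternative in a nested sequence of sets, and each tally can uncover only one more set.

## 5 Limitations and Future Work

**Explainability.** The number of tallies captures one aspect of an explanation. The rule behind Theorem 4 repeats a simple instruction, but its schedule is much harder to convey than lottery runoff. Whether users accept either rule is an empirical question. Our lower bounds do not cover rules that tally all named pairs of alternatives, or that randomize their marks.

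**Efficiency.** The exponent in Theorem 4 lies between roughly $1/(2t)$ and $8/t$, and its exact value is open. By [5], no ordinal rule with distortion $O(\sqrt m)$ is strategyproof, so lottery runoff is not. It would be useful to know which weaker incentive properties two tallies allow.

# Appendix

## A Upper Bound on the Price

### A.1 A Benchmark Committee

**Lemma 3.** *If $D\ge6\,\mathsf{opt}(\vec\sigma)\ln m$, there is a nonempty $X^*\subseteq A$ with $|X^*|\le D$ and $g_{X^*}(a)\le D/m$ for all $a$.*

*Proof.* Let the lottery $q$ attain $o=\mathsf{opt}(\vec\sigma)$. For each $a$, put
$$G_a=\{i:q(T_i(a))<1/(2o)\},\qquad h_a=\mathbb E_i[w_i(a)\mathbf 1\{i\in G_a\}].$$
Give agents in $G_a$ uniform utilities on $T_i(a)$, and the others uniform utilities on $A$. Then $\mathsf{sw}(a)\ge h_a$ and $\mathsf{sw}(q)\le h_a/(2o)+1/m$. Since $\mathsf{sw}(a)\le o\cdot\mathsf{sw}(q)$, we get $h_a\le2o/m$.

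Form $X^*$ from $\lceil4o\ln m\rceil\le D$ independent draws from $q$. For $i\notin G_a$, it misses $T_i(a)$ with probability at most $m^{-2}$. So some outcome satisfies $\sum_a\Pr_i[i\notin G_a,\ a\succ_iX^*]\le1/m$. For this outcome, $g_{X^*}(a)\le h_a+1/m\le3o/m\le D/m$. ∎

### A.2 The Rule

Let $\gamma=8(d+1)$, and let $J\ge0$ be the least integer with $(3/2)^J\ge d/3$. Put
$$K_j=m^{(3/2)^j/d},\qquad R_j=\lceil d\,(2/3)^j\rceil.$$

**Algorithm 1: Repeated Runoff with Guess $D$**

Set $X=\emptyset$ and $\delta=D/m$. For $j=J,J-1,\dots,0$:

1. Compute $\bar x=\mathsf{Runoff}(X,\gamma K_j\delta,R_j,1)$. Put $y=\bar x+\mathbf 1_X$ and $\Gamma_j=\gamma K_j^2\delta$.
2. If $j=0$, return $(y,\Gamma_0)$.
3. Hold a budget tally with quotas $y$. Add to $X$ every $a$ with $c_y(a)\ge2\Gamma_j$.

The rule runs Algorithm 1 side by side for all powers of two $D\in[1,12m\ln m]$. It takes the output minimizing $y(A)+m\Gamma_0$, and returns the lottery proportional to $y+\Gamma_0\mathbf 1_A$.

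The number of tallies is $J+\sum_jR_j\le3d+2J$. If $J\ge1$, its minimality gives $d>2(3/2)^J\ge2J$. So at most $4d$ tallies are used.

### A.3 Distortion Analysis

*Proof of Theorem 4, part 1.* Since $m^{1/R_j}\le K_j$, Lemma 2 gives $g_y\le\Gamma_j$ in phase $j$, for every guess. By Lemma 1, it suffices to bound $y(A)+m\Gamma_0$ for one guess.

Take the guess with $6\,\mathsf{opt}\ln m\le D<12\,\mathsf{opt}\ln m$, and take $X^*$ from Lemma 3. Let $b_i$ be $i$'s favorite member of $X^*$, and define
$$\varepsilon(X)=\mathbb E_i\big[w_i(b_i)\,\mathbf 1\{b_i\succ_iX\}\big].$$
We prove that at the start of phase $j$,
$$\varepsilon(X)\le4\gamma K_j^3D\delta.\tag{2}$$
This holds for $j=J$, because $\varepsilon\le1$, $K_J^3\ge m$ and $D\delta\ge1/m$. Assume (2) for phase $j$, and write $K=K_j$, $\Gamma=\Gamma_j$ and $\theta=\gamma K\delta$.

In a tally with quotas $x+\mathbf 1_X$, where $x$ vanishes on $X$, the payments above the benchmark satisfy
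$$\mathbb E_i\sum_{a\notin X,\ a\succ_ib_i}w_i(a)\,\mathsf{pay}_i(a)\le\sum_ax(a)\,g_{X^*}(a)\le\delta\,x(A).\tag{3}$$

*The quotas stay small.* Suppose $i$ pays a positive amount to some $a\notin X$ that is $b_i$ or lies below $b_i$. Members of $X$ have quota 1, so $a\succ_iX$, and hence $b_i\succ_iX$. Also $w_i(a)\le w_i(b_i)$. Such payments therefore contribute at most $\varepsilon(X)$ to the receipts. With (2) and (3),
$$x_{\ell+1}(A)\le\frac{\delta\,x_\ell(A)+\varepsilon(X)}{\theta}\le\frac{x_\ell(A)}2+4K^2D.$$
As $x_0(A)\le1$, induction gives $x_\ell(A)\le8K^2D$. Since $R_j\le d$,
$$\bar x(A)\le\gamma K^2D,\qquad\text{and so}\qquad\delta\,\bar x(A)\le D\Gamma.\tag{4}$$

*Few alternatives are added.* Suppose $j>0$, and consider the tally in step 3. Let $z_i\in[0,1]$ be the money that $i$ has left after $b_i$. It is positive only if $y(T_i(b_i))<1$. Thus
$$\mathbb E_i[w_i(b_i)\,z_i]\le\sum_{b\in X^*}g_y(b)\le D\Gamma.\tag{5}$$
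A payment to an alternative outside $X\cup X^*$ is made strictly above or strictly below $b_i$. By (3), (4) and (5), these alternatives have total receipts at most $2D\Gamma$. So at most $D$ of them are added. Counting $X^*$ as well, the new set $X'$ satisfies $|X'|\le|X|+2D$.

*The invariant is restored.* Consider the agents with $b_i\succ_iX'$. Split each one's unit of money into three parts, multiply by $w_i(b_i)$, and average.

- Payments above $b_i$ go to alternatives outside $X$, whose weights are at least $w_i(b_i)$. They contribute at most $D\Gamma$, by (3) and (4).
- Payments to $b_i$ contribute at most $\sum_{b\in X^*\setminus X'}c_y(b)\le2D\Gamma$.
- Money left after $b_i$ contributes at most $D\Gamma$, by (5).

Hence $\varepsilon(X')\le4D\Gamma=4\gamma K_j^2D\delta$. Since $K_j^2=K_{j-1}^3$, this is (2) for phase $j-1$.

*Conclusion.* In phase 0 we have $|X|\le2DJ\le dD$ and $K_0=m^{1/d}$. By (4),
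$$y(A)+m\Gamma_0\le dD+2\gamma\,m^{2/d}D\le33\,d\,m^{2/d}D\le400\,d\,m^{2/d}\ln m\cdot\mathsf{opt}(\vec\sigma).\qquad∎$$

## B Lower Bounds

### B.1 The Nested Profile

Fix integers $t\ge1$, $c\ge1$ and $K\ge4t$ with $m\ge4cK^{t+1}$.

**Alternatives.** Partition $A$ into $\{a^*\}$, $Y_0,\dots,Y_t$ and $Z_0,\dots,Z_t$. Let $|Y_j|=cK^{t+1-j}$ for all $j$, and $|Z_j|=2|Y_j|$ for $j\ge1$. The set $Z_0$ takes the remaining alternatives. Define
$$S_{t+1}=\{a^*\},\qquad C_j=Y_j\cup S_{j+1},\qquad S_j=Z_j\cup C_j,$$
so that $S_0=A$. Since $K\ge4$, downward induction gives $|S_{j+1}|\le|Y_j|$, and so $|C_j|\le2|Y_j|$. Consequently $|Z_0|\ge m/2$, and $|S_j|\ge2|C_j|$ for $0\le j\le t$.

**Rankings.** Let $L_j=K^{t-j}$ and $L=L_0$. Each ranking has three blocks, each in uniformly random order. The *front* consists of $L$ random members of $Z_0$. The *middle* consists of $L$ members of $C_0$. The *back* holds everything else. All random subsets are uniform and independent.

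Each agent has a level $j\in\{0,\dots,t\}$. For every $h<j$, her middle contains $L_h-L_{h+1}$ random members of $Y_h$. A given member of $Y_h$ is among these with probability at most $1/(cK)$. The remaining $L_j$ members of her middle, and the unnormalized masses of the agents, are as follows.

| Level | Remaining members of the middle | Mass |
|---|---|---|
| $t$ | $a^*$ | $1$ |
| $j<t$, first kind | $L_j$ random members of $Z_{j+1}$ | $2c$ |
| $j<t$, second kind | $L_j$ random members of $Y_{j+1}$ | $c(1-\beta_{j+1})$ |

Here $\beta_h$ is the mass of agents of level greater than $h$ whose middle contains a given member of $Y_h$. This defines the masses from level $t$ downward. Inductively, the total mass is at most $1+3ct\le4ct$, and $0\le\beta_h\le4ct/(cK)\le1$. So the masses are nonnegative, and level $t$ makes up a fraction $\alpha\ge1/(4ct)$ of the agents.

Because $|Y_{j+1}|=cL_j$ and $|Z_{j+1}|=2cL_j$, the masses give the following property for every $j<t$.

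> **Balance.** Each member of $S_{j+1}$ lies in the middle block of a mass of exactly 1 of agents. All these agents have level at least $j$.

### B.2 Hiding the Good Alternative

The *$j$-view* of an agent is her ranking with every member of $C_j$ replaced by a blank.

**Lemma 4.** *Let $j<t$. For a random agent, the joint distribution of her $j$-view and her rank of $a$ is the same for all $a\in S_{j+1}$.*

*Proof.* Agents of level below $j$ have all of $S_{j+1}$ in the back. For them the claim follows from the uniformly random order.

Now condition on the level being at least $j$. The middle consists of the random subsets of $Y_0,\dots,Y_{j-1}$ and a set $Q\subseteq C_j$ of size $L_j$. The set $Q$ is independent of those subsets and of the front, and its size is fixed. So the $j$-view is independent of $Q$.

Given both, $Q$ fills the middle blanks uniformly, and $C_j\setminus Q$ fills the back blanks uniformly. The joint distribution thus depends on $a$ only through $\Pr[a\in Q]$. By balance, this is constant on $S_{j+1}$. ∎

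**Lemma 5.** *For every $t$-tally rule, the alternatives in the nested profile can be named so that the output $p$ satisfies*
$$\mathbb E\big[p(\text{the top }2L\text{ alternatives of }i)\ \big|\ i\text{ has level }t\big]\le\frac2{cK}.$$

*Proof.* Suppose all members of a set $S$ have the same record after $j$ rounds. We first note that applying one permutation of $S$ to all ballots leaves the table after $j$ rounds unchanged. Argue by induction on the rounds. An unchanged table produces the same marks and the same function $\phi$. Each agent then sees the same sequence of records as before. So the new averages are only permuted within $S$, where they are equal.

Next we choose the names so that, for each $j\le t$, all of $S_j$ has the same record after $j$ rounds. This is trivial for $j=0$. Suppose it holds for some $j<t$. The marks of round $j+1$ split $S_j$ into two classes, and one has size at least $|C_j|$. Permute the names within $S_j$ so that $C_j$ lies in that class. This changes neither the table nor the marks.

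The sequence of records that an agent sees is now a function of her $j$-view. By Lemma 4, all members of $S_{j+1}$ receive the same average, which completes the induction.

Finally, permute the names within $S_t$ so that $a^*$ is its least likely member. The lottery is unchanged, so $p(a^*)\le1/|S_t|\le1/(cK)$. Any other alternative is in the top $2L$ of a level-$t$ agent with probability at most $1/(cK)$. For $Z_0$, this uses $L/|Z_0|\le2K^t/m$. Adding the two contributions proves the lemma. ∎

### B.3 Deriving the Bounds

In both proofs, $p$ is the lottery from Lemma 5. We use that $K\ge4t$ implies $(K+1)^{t+1}<2K^{t+1}$.

*Proof of the lower bound in Theorem 3.* Let $K=\lfloor(m/4)^{1/(2t+1)}\rfloor$ and $c=K^t$. If $K<4t$, the claimed bound is $O(\sqrt m)$. It then follows because every rule has unit-range distortion $\Omega(\sqrt m)$ [4, Theorem 3.6]. So assume $K\ge4t$.

Level-$t$ agents have utility 1 for their top $2L$ alternatives. All other agents have utility 1 for their first choice, which is uniform on $Z_0$. All remaining utilities are 0. Then
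$$\mathsf{sw}(a^*)=\alpha,\qquad\mathsf{sw}(p)\le\frac{2\alpha}{cK}+\frac2m.$$
The distortion is therefore at least
$$\left(\frac2{K^{t+1}}+\frac{8ct}m\right)^{-1}\ge\frac{K^{t+1}}{2t+2}\ge\frac{m^{(t+1)/(2t+1)}}{16(t+1)}.\qquad∎$$

*Proof of Theorem 4, part 2.* Let $K=\lfloor(m/4)^{1/(t+1)}\rfloor$ and $c=1$. If $K<4t$, the claim holds for small $c_0$, because the price is at least 1. So assume $K\ge4t$. Then $4KL\le m\le8KL$.

*The rule does badly.* Give level-$t$ agents uniform utilities on their top $2L$ alternatives, and all others uniform utilities on $A$. Then
$$\mathsf{sw}(a^*)\ge\frac\alpha{2L},\qquad\mathsf{sw}(p)\le\frac\alpha{KL}+\frac1m\le\frac2{KL}.$$
Hence $\mathsf{dist}(p,\vec\sigma)\ge\alpha K/4\ge K/(16t)$.

*A much better lottery exists.* Let $s=\lceil\sqrt K\rceil$. Let $X$ consist of $a^*$ and $s$ members of each of $Y_1,\dots,Y_t,Z_1,\dots,Z_t$. Every middle block contains $a^*$, or all of some $Y_j$, or a random half of some $Z_j$, with $j\ge1$. So a random agent's middle misses $X$ with probability at most $2^{-s}$.

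Outside the front, $w_i(a)\le1/L$. We bound the grievance of each $a\notin X$.

- If $a\in Y_j\cup Z_j$ with $j\ge1$, the profile is symmetric within the set containing $a$. So $g_X(a)\le1/((s+1)L)$.
- If $a\in Y_0$, then $a\succ_iX$ requires that the middle contains $a$ or misses $X$. So $g_X(a)\le(1/K+2^{-s})/L$.
- If $a\in Z_0$, the front contributes at most $(1+\ln m)/|Z_0|$, and the back at most $2^{-s}/L$.

All grievances are thus at most $\Gamma=2/(L\sqrt K)+2(1+\ln m)/m$. By Lemma 1,
$$\mathsf{opt}(\vec\sigma)\le2ts+1+16\sqrt K+2(1+\ln m)=O(t\sqrt K\ln m).$$
Since $K\ge m^{1/(t+1)}/4$, the price is
$$\Omega\!\left(\frac{\sqrt K}{t^2\ln m}\right)=\Omega\!\left(\frac{m^{1/(2t+2)}}{t^2\ln m}\right).\qquad∎$$
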